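\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
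\newcommand{\N}{\mathbb{N}}
\newcommand{\zer}{\mathsf{zer}\,}
\newcommand{\Fix}{\mathsf{Fix}\,}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the generalized metric resolvent:\\
convergence and rate from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for the generalized metric
resolvent, that is, for the proximal point algorithm with a non-symmetric
metric and a matrix correction step. The existing proof combines three
estimates with Opial's lemma. Ours expands one square, which compares two
arbitrary orbits of the algorithm. Comparing an orbit with its own shift and
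with a constant orbit then gives both convergence and the pointwise
$\mathcal{O}(1/\sqrt{k})$ rate. Nothing is used beyond the definition of maximal
monotonicity and the Bolzano--Weierstrass theorem. The resulting constant is
never larger than the original one, and it specializes to the usual constants
for the Banach--Picard and Krasnosel'skii--Mann iterations.
\end{abstract}

\section{Introduction}

\subsection{Metric resolvent and correction step}
Let $\cA$ be a maximally monotone operator on a finite-dimensional real Hilbert
space $\cH$. Many splitting methods for the inclusion $\bzero\in\cA\bb^\star$
can be written as
\begin{equation}\label{gmr}
\bb^{k+1}=\bb^k+\cM(\cT\bb^k-\bb^k),\qquad \cT:=(\cA+\cQ)^{-1}\cQ .
\end{equation}
Here $\cT$ is the \emph{metric resolvent}, the matrix $\cQ$ need not be
symmetric, and $\cM$ is an invertible correction matrix. The most general
convergence result of Xue \cite[Theorem 5.3]{xue} is stated in terms of
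\begin{equation}\label{SG}
\cS:=\cQ\cM^{-1},\qquad \cG:=\cQ+\cQ^\top-\cM^\top\cQ .
\end{equation}
It says that if $\cS$ and $\cG$ are symmetric positive definite, then $\bb^k$
converges to a zero $\bb^\star$ of $\cA$, and
\begin{equation}\label{old}
\|\bb^{k+1}-\bb^k\|_\cS\le\frac{1}{\sqrt{k+1}}
\sqrt{\frac{\lambda_{\max}(\cS)}{\lambda_{\min}(\cM^{-\top}\cG\cM^{-1})}}\,
\|\bb^0-\bb^\star\|_\cS,\qquad k\in\N .
\end{equation}
The existence of a zero is necessary for this conclusion. It is assumed in
\cite[Lemma 5.2]{xue}, and we assume it throughout.

\subsection{Contributions}
We prove this theorem, under its original hypotheses, from one inequality with
a one-line computation (Lemma~\ref{l_key}). The simplification comes from
estimating the distance between \emph{any two} orbits. Distance to a solution
and distance between consecutive iterates are both of this kind, so they no
longer need separate analyses. Lemma~\ref{l_key} and Theorem~\ref{t_main} make
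up the entire proof.

Section~\ref{sec_special} recovers the other two theorems of \cite{xue}, on the
relaxed iteration and on objective values. The linear-rate propositions of
\cite{xue} for strongly monotone operators are not considered here.

\subsection{Related work}
\paragraph{Relation with \cite{xue,xue_rev}}
The shortest earlier proof that we know of the full statement is
\cite[Lemma 1 and Theorem 1]{xue_rev}, a condensed form of the proof in
\cite{xue}. It has four ingredients:
\begin{itemize}
\item[(a)] a Fej\'er inequality, derived by eliminating $\cT\bb^k$ through
$\cM^{-1}$ and polarizing;
\item[(b)] a cross-term estimate for consecutive residuals, derived from a
cocoercivity lemma in a companion paper;
\item[(c)] monotonicity of the step lengths, derived from (b) by another
quadratic identity;
\item[(d)] Opial's lemma.
\end{itemize}
In our proof (a) and (c) are two instances of Lemma~\ref{l_key}, and neither
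(b) nor (d) is needed.

\paragraph{Relation with \cite{hy_2015,hy_2022}}
The conditions on $\cS$ and $\cG$ come from the prediction--correction
framework of He and Yuan, in which (a) is \cite[Theorem 2.1]{hy_2022}. The
route through (b) and (c) goes back to their non-ergodic analysis of the
alternating direction method of multipliers (ADMM) \cite{hy_2015}.

\paragraph{Relation with \cite{rock,bl,dy,bc}}
For $\cQ=\cM=\cI$, Lemma~\ref{l_key} is the firm nonexpansiveness of the
resolvent \cite{rock}. The passage from such an inequality to convergence is
the classical Fej\'er argument \cite[Chapter 5]{bc}, and the passage to a rate
is also classical \cite{bl,dy}. We claim no novelty for these steps. Our
observation is that they apply to \eqref{gmr} with no extra work, although
$\cT$ itself need not be nonexpansive. We have not seen Lemma~\ref{l_key}
stated for non-symmetric $\cQ$ and a matrix $\cM$.

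\paragraph{Relation with \cite{lp,gis,bcln,alc}}
Non-symmetric kernels followed by a correction are also studied in
\cite{lp,gis}, for a wider class of problems. The analysis in \cite{gis} uses
projections onto separating halfspaces. Singular symmetric metrics with scalar
relaxation, which we meet in Corollary~\ref{c_km}, are treated in
\cite{bcln,alc}.

\subsection{Notations}
For a symmetric matrix $\cW$ we write $\|\bx\|_\cW^2:=\ip{\cW\bx}{\bx}$. The
symbols $\succeq$ and $\succ$ denote the semidefinite order, and their use
includes symmetry. We put $\zer\cA:=\{\bz:\bzero\in\cA\bz\}$. The operator
$\cA$ is \emph{monotone} if $\ip{\bv-\bu}{\bp-\bx}\ge0$ whenever $\bv\in\cA\bp$
and $\bu\in\cA\bx$. It is \emph{maximally} monotone if, in addition, every pair
$(\bx,\bu)$ that satisfies this inequality for all $\bv\in\cA\bp$ has
$\bu\in\cA\bx$.

\section{The generalized metric resolvent}\label{sec_main}

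\subsection{Scheme}
In terms of the residual $\br^k:=\bb^k-\cT\bb^k$, the iteration \eqref{gmr}
reads
\begin{equation}\label{orbit}
\cQ\br^k\in\cA(\bb^k-\br^k),\qquad \bb^{k+1}=\bb^k-\cM\br^k .
\end{equation}
We call any sequence $(\bb^k,\br^k)_{k\in\N}$ satisfying \eqref{orbit} an
\emph{orbit}. The shift $(\bb^{k+1},\br^{k+1})_{k\in\N}$ of an orbit is an
orbit. So is the constant sequence $(\bz,\bzero)$, for each $\bz\in\zer\cA$.

\subsection{Nonexpansive property}
\begin{lemma}[Comparison of two orbits]\label{l_key}
Let $\cA$ be monotone and $\cS$ symmetric. Any two orbits $(\bb^k,\br^k)$ and
$(\ba^k,\bs^k)$ satisfy
\[
\|\bb^{k+1}-\ba^{k+1}\|_\cS^2+\|\br^k-\bs^k\|_\cG^2\le\|\bb^k-\ba^k\|_\cS^2 .
\]
\end{lemma}

\begin{proof}
Put $\bd=\bb^k-\ba^k$ and $\be=\br^k-\bs^k$. Monotonicity and \eqref{orbit} give
$\ip{\cQ\be}{\bd}\ge\ip{\cQ\be}{\be}$. Since $\cS\cM=\cQ$,
\[
\|\bd-\cM\be\|_\cS^2
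=\|\bd\|_\cS^2-2\ip{\cQ\be}{\bd}+\ip{\cQ\be}{\cM\be}
\le\|\bd\|_\cS^2-\|\be\|_\cG^2 .\qedhere
\]
\end{proof}

\subsection{Convergence analysis}
Suppose $\cS,\cG\succ0$, and fix any $\kappa>0$ such that
\begin{equation}\label{kappa}
\cG\succeq\kappa\,\cM^\top\cS\cM,\qquad\text{equivalently}\qquad
\cM^{-\top}\cG\cM^{-1}\succeq\kappa\,\cS .
\end{equation}
One admissible value is
$\kappa_0:=\lambda_{\min}(\cM^{-\top}\cG\cM^{-1})/\lambda_{\max}(\cS)$. For this
value, the bound below is exactly \eqref{old}.

\begin{theorem}[Convergence in terms of solution distance]\label{t_main}
Let $\cA$ be maximally monotone with $\zer\cA\ne\emptyset$, and let
$\cS,\cG\succ0$. Every orbit has the following properties.

(i) [Sequential error] For all $\bz\in\zer\cA$ and $k\in\N$,
\[
\|\bb^{k+1}-\bb^k\|_\cS\le\frac{\|\bb^0-\bz\|_\cS}{\sqrt{\kappa(k+1)}} .
\]

(ii) [Basic convergence] The iterates $\bb^k$ converge to some
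$\bb^\star\in\zer\cA$.
\end{theorem}

\begin{proof}
(i) Put $\delta_k=\|\bb^{k+1}-\bb^k\|_\cS=\|\cM\br^k\|_\cS$. Lemma~\ref{l_key}
with the shifted orbit gives $\delta_{k+1}\le\delta_k$. With the constant orbit
$(\bz,\bzero)$ and \eqref{kappa}, it gives
\begin{equation}\label{fejer}
\|\bb^{k+1}-\bz\|_\cS^2+\kappa\,\delta_k^2\le\|\bb^k-\bz\|_\cS^2 .
\end{equation}
Hence
$\kappa(k+1)\delta_k^2\le\kappa\sum_{j=0}^k\delta_j^2\le\|\bb^0-\bz\|_\cS^2$.

(ii) By (i), $\br^k\to\bzero$. By \eqref{fejer}, the iterates are bounded, so a
subsequence converges to some $\bb^\star$. For $\bv\in\cA\bp$, the limit of
$\ip{\bv-\cQ\br^k}{\bp-\bb^k+\br^k}\ge0$ along this subsequence is
$\ip{\bv}{\bp-\bb^\star}\ge0$. Thus $\bzero\in\cA\bb^\star$ by maximality. Now
\eqref{fejer} with $\bz=\bb^\star$ shows that $\|\bb^k-\bb^\star\|_\cS$ is
non-increasing. It tends to $0$ along a subsequence, so it tends to $0$.
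\end{proof}

This completes the proof of \cite[Theorem 5.3]{xue}.

\begin{remark}\label{r_psd}
The proof of (i), including \eqref{fejer}, uses only monotonicity,
$\cS\succeq0$ and \eqref{kappa}. It therefore remains valid for singular $\cS$.
\end{remark}

\begin{remark}
As in \cite{xue}, the theorem concerns a given sequence, so solvability of
\eqref{orbit} played no role. It does hold under the hypotheses of the theorem.
Indeed $\cQ+\cQ^\top=\cG+\cM^\top\cS\cM\succ0$, so $\cA+\cQ$ is maximally and
strongly monotone, and $(\cA+\cQ)^{-1}$ is single-valued on all of $\cH$
\cite[Corollary 25.5 and Proposition 22.11]{bc}. In operator language,
Lemma~\ref{l_key} then shows that $\cI+\cM(\cT-\cI)$ is
$\frac1{1+\kappa}$-averaged in the $\cS$-norm.
\end{remark}

\begin{remark}
The matrix $\cG$ in Lemma~\ref{l_key} cannot be enlarged. If $\cA$ is the normal
cone of $\{\bzero\}$, then $\br^k=\bb^k$ on every orbit. Thus $\be=\bd$ is
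arbitrary, and equality holds in the lemma.
\end{remark}

\section{The Krasnosel'skii--Mann and Banach--Picard iterations}
\label{sec_special}
In this section $\cQ$ is symmetric and $\cM=\gamma\cI$ with $0<\gamma<2$. Then
\[
\cS=\gamma^{-1}\cQ,\qquad \cG=(2-\gamma)\cQ,\qquad \cM^\top\cS\cM=\gamma\cQ,
\]
so \eqref{kappa} holds with $\kappa=(2-\gamma)/\gamma$. For $\cQ\succ0$, the
value $\kappa_0$ is smaller than this by the condition number of $\cQ$.

\subsection{Convergence of the iterates}
The next result is \cite[Theorem 4.3]{xue}, and for $\gamma=1$ it contains
\cite[Proposition 3.1]{xue}. The setting of that theorem allows singular $\cQ$
and treats $\cT$ as a map $\cH\to\cH$. We state the latter as a hypothesis; it
is automatic when $\cQ\succ0$.

\begin{corollary}[Relaxed iteration]\label{c_km}
Let $\cA$ be maximally monotone with $\zer\cA\neq\emptyset$, let $\cQ\succeq0$,
and let $\cT$ be single-valued on all of $\cH$. The sequence
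$\bb^{k+1}=(1-\gamma)\bb^k+\gamma\cT\bb^k$ has the following properties.

(i) [Asymptotic regularity] For all $\bz\in\zer\cA$ and $k\in\N$,
\[
\|\bb^{k+1}-\bb^k\|_\cQ\le
\sqrt{\frac{\gamma}{2-\gamma}}\;\frac{\|\bb^0-\bz\|_\cQ}{\sqrt{k+1}} .
\]

(ii) [Basic convergence] The iterates converge to a point of
$\zer\cA=\Fix\cT$.
\end{corollary}

\begin{proof}
The equality $\zer\cA=\Fix\cT$ is immediate from the definition of $\cT$. For
$\cQ\succ0$, both claims are Theorem~\ref{t_main}. For singular $\cQ$, (i)
follows from Remark~\ref{r_psd}, and it remains to prove (ii).

We first check a continuity property, which is standard for monotone operators
in finite dimensions:
\begin{equation}\label{cont}
\cQ\bx_n\to\cQ\bx\quad\Longrightarrow\quad\cT\bx_n\to\cT\bx .
\end{equation}
Put $\by_n=\cT\bx_n$ and $\by=\cT\bx$, and suppose that
$\|\by_n-\by\|\ge\varepsilon>0$ along a subsequence. Let
$t_n=\varepsilon/\|\by_n-\by\|\in\,]0,1]$ and $\bw_n=(1-t_n)\by+t_n\by_n$. We may
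assume that $\bw_n\to\bw$, where $\|\bw-\by\|=\varepsilon$. For
$\bv\in(\cA+\cQ)\bp$, monotonicity gives $\ip{\bv-\cQ\bx}{\bp-\by}\ge0$ and
$\ip{\bv-\cQ\bx_n}{\bp-\by_n}\ge0$. With weights $1-t_n$ and $t_n$, these yield
\[
\ip{\bv-\cQ\bx}{\bp-\bw_n}\ge\ip{\cQ\bx_n-\cQ\bx}{t_n(\bp-\by_n)}\to0,
\]
since $t_n\|\bp-\by_n\|\le\|\bp-\by\|+\varepsilon$. The sum of a maximally
monotone operator and a monotone matrix is maximally monotone
\cite[Corollary 25.5]{bc}. Hence $\cQ\bx\in(\cA+\cQ)\bw$, that is, $\bw=\by$.
This contradiction proves \eqref{cont}.

By \eqref{fejer}, a subsequence of $\cQ\bb^k$ converges to some $\cQ\bx$. Along
it, $\cT\bb^k\to\bb^\star:=\cT\bx$. By (i), $\cQ\br^k\to\bzero$, and
$\cQ\br^k\in\cA\cT\bb^k$, so $\bzero\in\cA\bb^\star$ by maximality as before.
Along the same subsequence, $\cQ\bb^k=\cQ\cT\bb^k+\cQ\br^k\to\cQ\bb^\star$.
By \eqref{fejer}, $\|\bb^k-\bb^\star\|_\cQ\to0$ for the whole sequence, and
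\eqref{cont} gives $\cT\bb^k\to\cT\bb^\star=\bb^\star$. Finally,
\[
\|\bb^{k+1}-\bb^\star\|\le|1-\gamma|\,\|\bb^k-\bb^\star\|
+\gamma\|\cT\bb^k-\bb^\star\|
\]
with $|1-\gamma|<1$, so $\bb^k\to\bb^\star$.
\end{proof}

\subsection{Convergence of the objective value}
For completeness we include \cite[Theorem 3.2]{xue}. The argument for (i) is the
usual one for the proximal point algorithm (see \cite{guler}). Part (ii)
sharpens the upper estimate of \cite{xue}.

\begin{corollary}[Objective value]
Let $\cA=\partial h$, where $h$ is proper, lower semicontinuous and convex, with
a minimizer $\bz$. Let $\cQ\succ0$, $\bb^{k+1}=\cT\bb^k$ and
$\delta_k=\|\bb^{k+1}-\bb^k\|_\cQ$. Then $\bb^k$ converges to a minimizer of $h$,
the values $h(\bb^k)$ decrease to $h(\bz)$, and the following hold for $k\ge1$.

(i) [Non-ergodic and ergodic rates] Both $h(\bb^k)$ and
$h\big(\frac1k\sum_{j=1}^k\bb^j\big)$ are at most
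$h(\bz)+\frac1{2k}\|\bb^0-\bz\|_\cQ^2$.

(ii) [One-step decrease]
$\delta_k^2\le h(\bb^k)-h(\bb^{k+1})\le\delta_{k-1}\delta_k
\le\frac32\delta_{k-1}^2-\frac12\delta_k^2$.
\end{corollary}

\begin{proof}
Theorem~\ref{t_main} and its proof give convergence of $\bb^k$ and
$\delta_k\le\delta_{k-1}$. Since $\cQ(\bb^j-\bb^{j+1})\in\partial h(\bb^{j+1})$,
\[
h(\bb^{j+1})\le h(\by)+\ip{\cQ(\bb^j-\bb^{j+1})}{\bb^{j+1}-\by},
\qquad \by\in\cH,\ j\in\N .
\]
Taking $\by=\bb^j$ gives the monotonicity of the values and the first inequality
of (ii). Taking $j=k-1$ and $\by=\bb^{k+1}$ gives the second, by
Cauchy--Schwarz. The third follows from $\delta_k\le\delta_{k-1}$. Taking
$\by=\bz$ gives
\[
2\big(h(\bb^{j+1})-h(\bz)\big)\le\|\bb^j-\bz\|_\cQ^2-\|\bb^{j+1}-\bz\|_\cQ^2 .
\]
Sum over $0\le j<k$. The two bounds in (i) follow from the monotonicity of the
values and from the convexity of $h$, respectively.
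\end{proof}

\section{An application to operator splitting}
Condition \eqref{kappa} can be checked without computing eigenvalues.

\begin{example}[Proximal ADMM]
Consider proximal ADMM with penalty $\tau>0$, proximal matrices $\bP_1,\bP_2$,
and second constraint matrix $\bB$. By \cite[Example 2]{xue}, it has the form
\eqref{gmr} in the variable $\bb=(\bx,\bu,\bs)$, with
\[
\cQ=\begin{bmatrix}
\bP_1&\bzero&\bzero\\ \bzero&\bP_2+\tau\bB^\top\bB&\bzero\\
\bzero&-\bB&\tau^{-1}\bI\end{bmatrix},\qquad
\cM=\begin{bmatrix}
\bI&\bzero&\bzero\\ \bzero&\bI&\bzero\\ \bzero&-\tau\bB&\bI\end{bmatrix}.
\]
Then $\cS=\operatorname{diag}(\bP_1,\bP_2+\tau\bB^\top\bB,\tau^{-1}\bI)$ and
$\cG=\operatorname{diag}(\bP_1,\bP_2,\tau^{-1}\bI)$. Suppose that
$\bP_1,\bP_2\succ0$ and $\bP_2\succeq\tau\bB^\top\bB$. Then
\[
\|\cM\bb\|_\cS^2\le\|\bx\|_{\bP_1}^2+\|\bu\|_{\bP_2}^2+3\tau\|\bB\bu\|^2
+2\tau^{-1}\|\bs\|^2\le4\|\bb\|_\cG^2 .
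\]
Theorem~\ref{t_main} therefore applies with $\kappa=1/4$, whatever the
conditioning of $\bP_1$ and $\bP_2$.
\end{example}

\section{Conclusions}
The convergence theorem for the generalized metric resolvent follows from one
comparison of two orbits, applied to a shifted orbit and to a constant one. The
non-symmetric metric and the correction matrix enter the estimate only through
the identity $\cS\cM=\cQ$ and the definition of $\cG$. The general theorem thus
takes no more steps to prove than its classical case $\cQ=\cM=\cI$.

\end{document}
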